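\documentclass{article}
\usepackage{fullpage}
\usepackage{microtype}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\deff}{d_{\mathrm{eff}}}
\newcommand{\smax}{s_{\max}}
\newcommand{\df}{\mathfrak{e}}
\newcommand{\wO}{\widetilde{O}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

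\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\title{Provable Posterior Sampling with Arbitrary Generative Priors\\ from Few Random Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Langevin dynamics in the latent space of a generative model is a common way to solve inverse problems. Its running time is governed by the isoperimetry of a non-convex Gibbs measure, for which only exponential bounds are known when the generator is a general network. We show that Gaussian measurements, even noiseless ones, preserve the isoperimetry of the prior until their number approaches the effective dimension of the generator. For every generator with latent dimension $d$ and distortion $K\le d^{0.49}$, and for up to $d/(K^2\,\mathrm{polylog})$ measurements, the posterior satisfies a weak Poincar\'e inequality with constant $3$. Annealed Langevin dynamics then samples it in total variation in polynomial time. We assume no smoothness, no dissipativity and no randomness in the weights, and a version of the result holds for generators that are merely Lipschitz. The threshold $d/K^2$ for isoperimetry is optimal up to logarithmic factors.
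\end{abstract}

\section{Introduction}

In a linear inverse problem one observes $y=Ax^*+\varepsilon$, where $x^*\in\R^n$ is unknown and $A$ has $m<n$ rows. A generative prior supplies the missing information by modeling the signal as $x^*=G(z^*)$, for a trained network $G$ and a latent vector $z^*\in\R^d$. \citet{bora} proposed to minimize the loss $F(z)=\|y-AG(z)\|^2$. \citet{nguyen} proposed instead to run Langevin dynamics, whose target is the Gibbs measure proportional to $e^{-\beta F}$. When $\beta$ matches the noise level this measure is the Bayesian posterior, and a draw from it is nearly as accurate as the best possible estimator \citep{jalal}.

The iteration bound of \citet{nguyen} is polynomial in the inverse of the Cheeger constant $\rho$ of the Gibbs measure. The only estimate they give is $\rho=e^{-\wO(d)}$, even though their generator is near-isometric, smooth, and satisfies a further dissipativity condition. Whether Langevin dynamics is efficient for a trained generator is therefore a question about isoperimetry. Later polynomial bounds rely on special structure, such as random weights or log-concavity.

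We answer this question in the \emph{undersampled} regime, where $m$ is smaller than the latent dimension. Every compressive problem with an invertible generator is undersampled, since there $d=n$ \citep{asim,whang}. In this regime $x^*$ is not identifiable, and the task is to sample from the signals that explain the data. At low noise the posterior lives in a thin neighborhood of the set $\{z:AG(z)=y\}$. This set has codimension $m$ and can be rough at every scale, so perturbation arguments do not apply. Our contributions are the following.

\begin{enumerate}
\item We prove that near-isometry alone gives a dimension-free weak Poincar\'e inequality for the posterior, provided $m\le d/(K^2\,\mathrm{polylog})$, where $K$ is the distortion of $G$. The inverse temperature enters only through the logarithmic factor. For generators that are merely Lipschitz, the same holds with $d/K^2$ replaced by the total variance of $G$ divided by its squared Lipschitz constant, at signal-to-noise ratios up to that quantity.
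\item We deduce that annealed Langevin dynamics, started from the prior, samples the posterior in polynomial time. For near-isometric generators it also drives $F$ to any inverse-polynomial value, including for noiseless data.
\item We show that beyond the threshold the Poincar\'e constant can be as large as $\exp(\Omega(K^2m/d))$.
\end{enumerate}

\section{Prior work}

Algorithmic guarantees for generative priors have mostly addressed the case $m\gtrsim d$. \citet{hand} analyze the loss landscape of expansive networks with random weights, and \citet{daras} prove that Langevin dynamics mixes in Wasserstein distance in that model. \citet{latorre} introduced the near-isometry assumption and proved convergence of ADMM to a neighborhood of the solution when the curvature of $G$ is small. The assumptions of \citet{nguyen} are of the same kind.

Posterior sampling is intractable for general priors under cryptographic assumptions \citep{gupta}. It is tractable for log-concave priors, and for locally log-concave priors given a warm start \citep{xun}. We borrow from the latter paper the idea of annealing through noisier copies of $y$. \citet{leexuchi} prove recovery guarantees for annealed Langevin dynamics with a Bernoulli--Gaussian prior. For a general near-isometric network at low noise, we know of no earlier sampler with a guarantee better than that of rejection sampling, whose cost is exponential in $m$.

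Weak Poincar\'e inequalities were developed by \citet{rockner}. \citet{huang} showed that they imply the success of simulated annealing, and that they follow from covariance bounds along the stochastic localization process of \citet{eldan}; see also \citet{cheneldan} and \citet{davies}. We use both implications. In the spin glass applications the covariance bounds come from explicit computations with the Hamiltonian. No such computation is available for an arbitrary network, so we obtain them by a bootstrap. Alternating between covariance bounds and isoperimetry is familiar from work on the KLS conjecture \citep{klartag}, where it relies on log-concavity. Here log-concavity is replaced by a martingale argument (Lemma~\ref{lem:cluster}), combined with the contraction of the proximal sampler \citep{lst,ccsw}.

Our analysis of a single measurement belongs to the theory of random projections. Most projections of a high-dimensional vector are nearly Gaussian \citep{diaconis,reeves}, with nearly linear conditional means \citep{hall} and nearly constant conditional variances \citep{leeb}. Lemma~\ref{lem:one} is a quantitative statement of this type, in operator norm and uniform in the noise level.

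\section{Sampling via Langevin dynamics}

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\nu(f)=\int f\,\dd\nu$. The covariance matrix of a measure $\nu$ is $\Cov(\nu)$. Gradients of Lipschitz functions exist almost everywhere, and we set them to zero elsewhere.

\subsection{Preliminaries}

The generator $G$ maps the ball $\cD=\mathcal B(0,R)\subset\R^d$ to $\R^n$. The latent prior is $\mu(\dd z)\propto e^{-\alpha\|z\|^2/2}\one(z\in\cD)\,\dd z$, and it is one of two kinds:
\begin{itemize}
\item \emph{uniform}, with $\alpha=0$ and $R=\sqrt{d-1}$ (other radii reduce to this one by rescaling);
\item \emph{Gaussian}, with $\alpha=1$ and $R\ge\sqrt d$.
\end{itemize}
The matrix $A\in\R^{m\times n}$ has i.i.d.\ $\cN(0,1/m)$ entries, and
\begin{equation}\label{eq:model}
y=AG(z^*)+\varepsilon,\qquad z^*\sim\mu,\qquad \varepsilon\sim\cN\big(0,(2\beta)^{-1}I\big),
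\end{equation}
with $A,z^*,\varepsilon$ independent. The posterior is the Gibbs measure
\begin{equation}\label{eq:gibbs}
\pi(\dd z)\propto e^{-\beta F(z)}\mu(\dd z),\qquad F(z)=\|y-AG(z)\|^2 .
\end{equation}
We require \emph{one} of the following two assumptions. Each comes with its own effective dimension $\deff\le d$.
\begin{enumerate}[leftmargin=3em]
\item[\bf (A.1)] {\bf Near-isometry.} There are $0<\iota\le\kappa$ with $\iota\|z-z'\|\le\|G(z)-G(z')\|\le\kappa\|z-z'\|$ on $\cD$. The distortion is $K=\kappa/\iota$, and $\deff=d/K^2$.
\item[\bf (A.2)] {\bf Lipschitz continuity.} $G$ is $\kappa$-Lipschitz, the prior is Gaussian, and $2\beta\kappa^2\le m$. Here $\deff=\tr\Cov_\mu(G)/\kappa^2$.
\end{enumerate}
Every ReLU network is Lipschitz. The restriction on $\beta$ in {\bf (A.2)} says that the ratio of the signal power $\tr\Cov_\mu(G)$ to the noise power $\E\|\varepsilon\|^2$ is at most $\deff$.

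\begin{definition}[Poincar\'e defect]
Let $\cL$ be the set of Lipschitz functions $\cD\to[0,1]$, and let $\cE_\nu(f)=\nu(\|\nabla f\|^2)$. For $P>0$, the defect of $\nu$ is
\[
\df_P(\nu)=\sup_{f\in\cL}\big[\Var_\nu(f)-P\,\cE_\nu(f)\big]\in[0,1/4].
\]
\end{definition}
By scaling, every Lipschitz $f$ satisfies the weak Poincar\'e inequality
\begin{equation}\label{eq:wpi}
\Var_\nu(f)\le P\,\cE_\nu(f)+\df_P(\nu)\,(\sup f-\inf f)^2 .
\end{equation}
The sampler is given in Algorithm~\ref{alg}. It accesses $G$ only through values and gradients.

\begin{algorithm}[t]
\caption{Annealed Metropolis-adjusted Langevin dynamics}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $A$, $y$, $\beta$; number of stages $N$, steps per stage $T$, step size $\eta$.
\STATE Set $\beta_i=i\beta/N$ and $y_N=y$. For $i=N-1,\dots,1$, draw $y_i\sim\cN\big(y_{i+1},(\frac1{2\beta_i}-\frac1{2\beta_{i+1}})I\big)$.
\STATE Draw $z\sim\mu$.
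\FOR{$i=1,\dots,N$}
\STATE Let $U_i(z)=\beta_i\|y_i-AG(z)\|^2+\alpha\|z\|^2/2$.
\FOR{$T$ steps, each skipped with probability $1/2$}
\STATE Propose $z'=z-\eta\nabla U_i(z)+\sqrt{2\eta}\,\xi$ with $\xi\sim\cN(0,I)$.
\STATE Accept or reject $z'$ by the Metropolis--Hastings rule for the density $\propto e^{-U_i}\one_{\cD}$.
\ENDFOR
\ENDFOR
\STATE \textbf{Output:} $\widehat z=z$.
\end{algorithmic}
\end{algorithm}

\subsection{Main results}

Let $\Lambda$ be any number with $\Lambda\ge\max\{3,d,n,R,\beta\kappa^2\}$. A larger $\Lambda$ gives higher accuracy below.

\begin{theorem}[Isoperimetry of the posterior]\label{thm:iso}
For every $\gamma\in(0,1)$ there is a constant $C_\gamma$ with the following property. Suppose that {\bf (A.1)} or {\bf (A.2)} holds, that $\deff\ge d^\gamma$, and that
\begin{equation}\label{eq:m}
1\le m\le \frac{\deff}{(\log\Lambda)^{C_\gamma}} .
\end{equation}
Then, in expectation over $A$ and $y$,
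\[
\E\,\df_3(\pi)\le e^{-\log^2\Lambda}.
\]
\end{theorem}

Recall that the boundary measure of a set is $\pi^+(\cS)=\liminf_{h\downarrow0}h^{-1}(\pi(\cS_h)-\pi(\cS))$, where $\cS_h$ is its $h$-neighborhood.

\begin{theorem}[Convergence of Langevin dynamics]\label{thm:alg}
Under the hypotheses of Theorem~\ref{thm:iso}, Algorithm~\ref{alg} with $N=\lceil\Lambda^8\rceil$, $T=\lceil\Lambda^{31}\rceil$ and $\eta=\Lambda^{-12}$ satisfies
\[
\E\,\big\|\mathrm{Law}(\widehat z\mid A,y)-\pi\big\|_{TV}\le 1/\Lambda .
\]
Moreover, with probability at least $1-e^{-\log^2\Lambda}$, the Cheeger inequality $\pi^+(\cS)\ge\Lambda^{-7}\min\{\pi(\cS),1-\pi(\cS)\}$ holds for every Borel set $\cS$ for which this minimum is at least $8\,\df_3(\pi)$.
\end{theorem}

\begin{corollary}[Noiseless measurements]\label{cor}
Assume the hypotheses of Theorem~\ref{thm:iso} with {\bf (A.1)}, but let $y=AG(z^*)$, with $\pi$ still defined by \eqref{eq:gibbs}. Then both theorems hold after adding $d^2\sqrt R/(\beta\kappa^2)+e^{-\log^2\Lambda}$ to each bound on an expectation or a failure probability.
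\end{corollary}

We make four comments on these results.

First, with the uniform prior, the measure in Corollary~\ref{cor} is exactly the Gibbs measure of \citet{nguyen}. In the range \eqref{eq:m} and for large $\beta$, its Cheeger constant is inverse-polynomial on all sets of non-negligible mass. Of their assumptions on $G$, only near-isometry is used.

Second, the triple $(\widehat z,A,y)$ is close in total variation to the triple $(z^*,A,y)$ of \eqref{eq:model}. Hence $G(\widehat z)$ is distributed almost exactly as a sample of the generator, and $2\beta F(\widehat z)$ is close to a $\chi^2_m$ variable. In particular $F(\widehat z)=O(m/\beta)$ with probability close to one, so the algorithm minimizes the non-convex loss globally. Averaging independent outputs approximates the Bayes-optimal estimate of $x^*$.

Third, Section~\ref{sec:sharp} shows that Theorem~\ref{thm:iso} fails once $m$ exceeds $\deff$ by a large factor, and that the randomness of $A$ is essential.

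Fourth, the results have limits. They hold for a typical $z^*$. They concern sampling and minimization of $F$, since exact recovery is impossible in the range \eqref{eq:m}. The exponents in the running time and in \eqref{eq:m} are large, and we have not tried to reduce them.

\section{Proof outline}

This section proves Theorem~\ref{thm:iso}, apart from three lemmas proved in Appendices~\ref{app:prior} and~\ref{app:one}. Theorem~\ref{thm:alg} and Corollary~\ref{cor} are proved in Appendices~\ref{app:cond} and~\ref{app:noiseless}.

After translating and rescaling, we may assume that $G(0)=0$, that $\kappa=1$, and that the rows $a_1,\dots,a_m$ of $A$ are standard Gaussian. The noise then has precision $t_*=2\beta\kappa^2/m$ in terms of the original parameters. Thus $t_*\le2\Lambda$, and $t_*\le1$ under {\bf (A.2)}. Put $\ell=\lceil\log^3\Lambda\rceil$. The letters $C,c$ denote positive constants that depend only on $\gamma$, and $C_\gamma$ is chosen last. By \eqref{eq:m} we may assume that $d$ and $\Lambda$ exceed any given constant, and that $m\le\deff/\ell^C$ for any given $C$.

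Let $\smax$ be the power of two in $[\Lambda^{12},2\Lambda^{12})$. With independent Brownian motions $W,W'$, define $u_s=sz^*+W_s$ and $Y_t=tAG(z^*)+W'_t$. For $s\in[0,\smax]$, $t\in[0,t_*]$ and $0\le j\le m$, the law of $z^*$ given $u_s$ and the first $j$ measurements at precision $t$ is
\begin{equation}\label{eq:family}
\pi_{s,t,j}(\dd z)\propto\exp\Big(\langle u_s,z\rangle-\frac s2\|z\|^2+\sum_{i\le j}\Big[Y_{t,i}\langle a_i,G(z)\rangle-\frac t2\langle a_i,G(z)\rangle^2\Big]\Big)\mu(\dd z).
\end{equation}
Our target is $\pi=\pi_{0,t_*,m}$. Except with probability $Ce^{-\ell}$, both $\|A\|$ and the norm of a standard Gaussian vector in $\R^m$ are at most $\Lambda$, and then $\|AG\|\le\Lambda^2$ on $\cD$. So for fixed indices, each of the following holds with probability at least $1-Ce^{-\ell}$:
\begin{align}
&\text{the sum over $i$ in \eqref{eq:family} is $\tfrac12\Lambda^5$-Lipschitz in $z$;}\label{eq:lip}\\
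&\tfrac12\le \dd\pi_{s,t',j}/\dd\pi_{s,t,j}\le2\quad\text{on $\cD$, if }0\le t'-t\le2\Lambda^{-7}.\label{eq:ratio}
\end{align}

The side observation $u_s$ is a device of the analysis. At $s=\smax$ it overwhelms the measurements, and the Poincar\'e inequality is easy. We then halve $s$ repeatedly. Each round has three steps.
\begin{enumerate}
\item A Poincar\'e inequality with a nearly sharp constant at the previous scale gives one with a crude constant at the new scale.
\item The crude inequality shows that each measurement changes the covariance almost as it would in a linear Gaussian model. This gives a nearly sharp covariance bound.
\item The covariance bounds at all finer scales restore the nearly sharp constant.
\end{enumerate}
There are $O(\log\Lambda)$ rounds, so it is important that each one only multiplies the expected defect by $\Lambda^C$. The natural variance at scale $s$ is $V(s)=\min\{1,1/s\}$.

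\subsection{Smoothing by a Gibbs sampler}

\begin{lemma}\label{lem:smooth}
Let $\nu$ have a density on $\cD$, let $0\le\Delta\le\smax$, and let $\nu_o$ be the law of $z\sim\nu$ given $o=\sqrt\Delta\,z+g$, where $g\sim\cN(0,I)$. Suppose $\Delta P\le0.91$. Put $\bar e=\E\,\df_P(\nu_o)$ and $\zeta=\Lambda^C(\bar e+e^{-\ell})$. Then for every $f\in\cL$ there is $\tilde f\in\cL$ with
\[
\cE_\nu(\tilde f)\le\zeta,\qquad\|f-\tilde f\|_{L^2(\nu)}^2\le CP\,\cE_\nu(f)+\zeta .
\]
\end{lemma}
\begin{proof}
Let $f_0=f$, $\Phi_i(o)=\nu_o(f_i)$ and $f_{i+1}(z)=\E\,\Phi_i(\sqrt\Delta z+g)$. Every $f_i$ lies in $\cL$. Put $v_i=\E\Var_{\nu_o}(f_i)$. By Jensen's inequality and the definition of the defect,
\[
\|f_{i+1}-f_i\|^2_{L^2(\nu)}\le v_i\le P\,\cE_\nu(f_i)+\bar e .
\]
By \eqref{eq:wpi}, $\|\Cov(\nu_o)\|\le P+4R^2\df_P(\nu_o)$. Since $\nabla\Phi_i=\sqrt\Delta\,\Cov_{\nu_o}(f_i,z)$, we get
\[
\cE_\nu(f_{i+1})\le\Delta\,\E\|\nabla\Phi_i\|^2\le\Delta^2(Pv_i+R^2\bar e).
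\]
Hence $v_{i+1}\le0.91^2v_i+\Lambda^C\bar e$, and so $v_i\le0.91^{2i}v_0+\Lambda^C\bar e$. Take $\tilde f=f_{6\ell+1}$. The last display gives the first claim. The second follows from $\|f-\tilde f\|_{L^2(\nu)}\le\sum_{i\le6\ell}\sqrt{v_i}$.
\end{proof}

\subsection{Clusters cannot form}

Lemma~\ref{lem:smooth} does not yet give a Poincar\'e inequality. The measure could consist of distant clusters, with $\tilde f$ constant on each. We exclude this by following the posterior as the precision $t$ grows from zero. Informally, a cluster can only split off by passing through a bottleneck of intermediate width, which the smoothing property forbids.

Call $\nu$ \emph{$(Q,\zeta)$-smoothable} if every $f\in\cL$ admits $\tilde f\in\cL$ with $\cE_\nu(\tilde f)\le\zeta$ and $\|f-\tilde f\|_{L^2(\nu)}^2\le Q(\cE_\nu(f)+\zeta)$.

\begin{lemma}\label{lem:cluster}
Let $\nu_0,\dots,\nu_N$ be the conditional laws of a point of $\cD$ given increasing families of observations $\cF_0\subset\dots\subset\cF_N$, and assume they have densities. Suppose that $\df_Q(\nu_0)=0$, and that $\nu_i$ is $(Q,\zeta_i)$-smoothable for an $\cF_i$-measurable $\zeta_i>0$. Let $\epsilon_i$ be the probability that $\frac12\le\dd\nu_{i+1}/\dd\nu_i\le2$ fails somewhere. Then
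\[
\E\,\df_{CQ}(\nu_N)\le C\sum_{i<N}\big(Q\,\E\zeta_i+\epsilon_i\big).
\]
\end{lemma}
\begin{proof}
Write $[f]_a^b$ for $(f-a)/(b-a)$ clipped to $[0,1]$. Define
\[
b_\nu(f)=\min\{\nu(f=0),\nu(f=1)\},\qquad p_\lambda(\nu)=\sup_{f\in\cL}\big[b_\nu(f)-\lambda\cE_\nu(f)\big]\in[0,\tfrac12].
\]
Set $\lambda_0=9Q$, $\lambda=1000\lambda_0$ and $q_i=\min\{p_\lambda(\nu_i),1/100\}$. Since $b_\nu(f)\le2\Var_\nu(f)$, we have $q_0=0$. We claim that
\begin{equation}\label{eq:super}
\E q_{i+1}\le\E q_i+12\lambda\,\E\zeta_i+\epsilon_i .
\end{equation}
Condition on $\cF_i$ and write $\nu=\nu_i$, $\nu'=\nu_{i+1}$, $\zeta=\zeta_i$ and $p_0=p_{\lambda_0}(\nu)$. We may assume $p_\lambda(\nu)\le1/100$ and $\lambda\zeta\le1/1000$, since otherwise $q_{i+1}\le q_i+12\lambda\zeta$ holds trivially.

Take $f$ within $\lambda_0\zeta$ of the supremum defining $p_0$, and let $f^*=[\tilde f]_{1/3}^{2/3}$. By Chebyshev's inequality,
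\[
\cE_\nu(f^*)\le9\zeta,\qquad b_\nu(f^*)\ge b_\nu(f)-9Q(\cE_\nu(f)+\zeta)\ge p_0-2\lambda_0\zeta .
\]
It follows that $p_0\le p_\lambda(\nu)+10\lambda\zeta\le1/50$.

Now let $f\in\cL$ be any function with $\lambda\cE_\nu(f)\le2$. Replacing $f$ by $1-f$ if necessary, assume $\nu(f\le\frac12)\ge\frac12$. Since $b_\nu([f]_{1/2}^{3/4})\le p_0+16\lambda_0\cE_\nu(f)<\frac1{10}$, we have $\nu(f\ge\frac34)<\frac1{10}$. So $h=[f]_{3/4}^1$ satisfies $\nu(h>0)<\frac1{10}$ and $\cE_\nu(h)\le16\cE_\nu(f)$, and it equals one exactly on $\cS=\{f=1\}$. The same construction applied to $f^*$ gives $h^*$ and $\cS^*$, with
\[
p_0-2\lambda_0\zeta\le\nu(\cS^*)=b_\nu(h^*)\le p_0+144\lambda_0\zeta\le p_\lambda(\nu)+11\lambda\zeta .
\]
The set $\cS^*$ nearly contains every such $\cS$. Indeed,
\[
\nu(\cS\cup\cS^*)=b_\nu(\max\{h,h^*\})\le p_0+16\lambda_0\cE_\nu(f)+144\lambda_0\zeta,
\]
and therefore $\nu(\cS\setminus\cS^*)\le16\lambda_0\cE_\nu(f)+146\lambda_0\zeta$.

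Suppose that $\frac12\le\dd\nu'/\dd\nu\le2$. Only functions with $\lambda\cE_{\nu'}(f)\le1$ matter for $p_\lambda(\nu')$, and these satisfy $\lambda\cE_\nu(f)\le2$. For them,
\[
b_{\nu'}(f)\le\nu'(\cS)\le\nu'(\cS^*)+64\lambda_0\cE_{\nu'}(f)+292\lambda_0\zeta .
\]
Thus $p_\lambda(\nu')\le\nu'(\cS^*)+\lambda\zeta$. The set $\cS^*$ was chosen before the next observation, so $\E[\nu'(\cS^*)\mid\cF_i]=\nu(\cS^*)$. This proves \eqref{eq:super}.

Finally, let $\nu=\nu_N$ and let $f\in\cL$ have median $a$. Testing with $[f-a]_{r/4}^{r/2}$ gives
\[
\nu(f-a\ge r/2)\le p_\lambda(\nu)+16\lambda r^{-2}\,\nu\big(\|\nabla f\|^2\one(r/4<f-a<r/2)\big).
\]
Multiply by $r^2$, sum over $r=1,\frac12,\frac14,\dots$, and do the same for $a-f$. This yields $\df_{16\lambda}(\nu_N)\le3p_\lambda(\nu_N)\le150\,q_N$. Summing \eqref{eq:super} completes the proof.
\end{proof}

\begin{proposition}[Crude Poincar\'e inequality]\label{prop:crude}
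There is a constant $C_0\ge1$ for which the following holds. Let $0\le s\le s'\le\smax$, and let $P\le3V(s)$ satisfy $(s'-s)P\le0.91$. If $\delta\ge e^{-\ell}$ and $\E\,\df_P(\pi_{s',t,j})\le\delta$ for all $t,j$, then $\E\,\df_{C_0V(s)}(\pi_{s,t,j})\le\Lambda^C\delta$ for all $t,j$.
\end{proposition}
\begin{proof}
Let $N=\lceil\Lambda^8\rceil$, $\nu_i=\pi_{s,it/N,j}$ and $Q=\Lambda^3$. Passing from $s$ to $s'$ adds an observation as in Lemma~\ref{lem:smooth}, with $\Delta=s'-s$. So $\nu_i$ is $(Q,\zeta_i)$-smoothable with $\E\zeta_i\le\Lambda^C\delta$. The measure $\nu_0$ is log-concave on $\cD$, so its Poincar\'e constant is at most $CR^2\le Q$ \citep{kls}. By \eqref{eq:ratio} and Lemma~\ref{lem:cluster}, $\E\,\df_{CQ}(\nu_N)\le\Lambda^C\delta$. One more use of Lemma~\ref{lem:smooth} gives, for all $f\in\cL$,
\[
\Var_{\nu_N}(f)\le2\|f-\tilde f\|_{L^2(\nu_N)}^2+2\Var_{\nu_N}(\tilde f)\le CP\,\cE_{\nu_N}(f)+CQ\zeta_N+2\,\df_{CQ}(\nu_N).\qedhere
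\]
\end{proof}

\subsection{From a crude inequality to a sharp covariance bound}

We need two facts about the model, and a description of the effect of one measurement.

\begin{lemma}\label{lem:prior}
For every $s$ and every value of $u_s$, $\|\Cov(\pi_{s,t,0})\|\le V(s)$.
\end{lemma}

\begin{lemma}\label{lem:spread}
For fixed $s$, $j$ and $t>0$, with probability at least $1-Ce^{-\ell}$,
\[
\tr\Cov_{\pi_{s,t,j}}(G)+1/t\ge c\,\deff V(s)/\ell .
\]
\end{lemma}

\begin{lemma}[One measurement]\label{lem:one}
There is a constant $C_1$ for which the following holds. Let $\nu$ have a density on a convex subset of $\R^d$ of diameter at most $B$, and suppose $\df_1(\nu)\le\delta$ with $e^{-\ell}\le\delta\le B^{-C_1}$. Let $x=x(z)\in\R^n$ be $1$-Lipschitz, let $\sigma\ge1/B$, and put $\tau^2=\tr\Cov_\nu(x)+\sigma^2$. Suppose $\tau\ge\tau_0$, where $\max\{\ell^{C_1},d^{\gamma/4}\}\le\tau_0\le B$.

Let $\nu'$ be the law of $z\sim\nu$ given $a\sim\cN(0,I)$ and $y=\langle a,x\rangle+\cN(0,\sigma^2)$. Put $\Sigma=\Cov_\nu(z,x)/\tau$ and $w=\Sigma a$. Then $\|\Sigma\|\le2/\tau$ and $\|\Sigma\|_F\le\sqrt2$, and with probability at least $1-B^{C_1}\delta$,
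\[
\big\|\Cov(\nu')-\Cov(\nu)+ww^\top\big\|\le\ell^{C_1}/\tau_0 .
\]
\end{lemma}

The term $-ww^\top$ is the Kalman update. It can be of order one, but it only lowers the covariance. The remaining errors add up as a martingale.

\begin{proposition}[Covariance bound]\label{prop:cov}
Fix $s$ and $t$. If $\delta\ge e^{-\ell}$ and $\E\,\df_{C_0V(s)}(\pi_{s,t,j})\le\delta$ for all $j$, then for all $j$,
\[
\PP\big(\|\Cov(\pi_{s,t,j})\|>(1+1/\ell)V(s)\big)\le\Lambda^C\delta .
\]
\end{proposition}
\begin{proof}
The case $t=0$ is Lemma~\ref{lem:prior}, so let $t>0$. Divide $z$, $G$ and the noise by $\sqrt{C_0V(s)}$. Let $\nu_i$ be the rescaled $\pi_{s,t,i}$, and let $\cF_i$ be the corresponding observations. Put $B=\Lambda^8$, $\tau_0=\sqrt{\deff}/\ell$, $\epsilon=\ell^{C_1}/\tau_0$ and $\delta_i=\max\{\df_1(\nu_i),e^{-\ell}\}$.

Call $i$ good if the bound of Lemma~\ref{lem:spread} holds at $i$ and $\delta_i\le B^{-C_1-10}$. By Markov's inequality this fails with probability at most $\Lambda^C\delta$. If $i$ is good, Lemma~\ref{lem:one} applies to $\nu_i$ and the next measurement. Define
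\[
E_i=\Cov(\nu_{i+1})-\Cov(\nu_i)+w_iw_i^\top,\qquad \widetilde E_i=E_i\,\one(i\text{ is good and }\|E_i\|\le\epsilon).
\]
Then $\PP(E_i\ne\widetilde E_i)\le\Lambda^C\delta+B^{C_1}\E\delta_i\le\Lambda^C\delta$.

For good $i$, the law of total variance gives $\E[E_i\mid\cF_i]\preceq\Sigma_i\Sigma_i^\top\preceq4\tau_0^{-2}I$. Also $\E[\|E_i\|^2\mid\cF_i]\le CB^4$. By Cauchy--Schwarz, truncation changes the conditional mean by at most $CB^2\cdot B^{-5}\le\tau_0^{-2}$. Hence $\E[\widetilde E_i\mid\cF_i]\preceq5\tau_0^{-2}I$ for every $i$.

The matrix Azuma inequality \citep[Theorem 7.1]{tropp} says that a sum of $m$ symmetric martingale differences of norm at most $2\epsilon$ has an eigenvalue above $r$ with probability at most $d\exp(-r^2/(32m\epsilon^2))$. So, outside an event of probability $\Lambda^C\delta$,
\[
\Cov(\nu_j)-\Cov(\nu_0)\preceq\sum_{i<j}\widetilde E_i\preceq\Big(\frac{5m}{\tau_0^2}+\epsilon\sqrt{32m\ell}\Big)I\preceq\frac{1}{C_0\ell}I,
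\]
where the last step uses \eqref{eq:m}. Undo the rescaling and apply Lemma~\ref{lem:prior}.
\end{proof}

\subsection{Completing the proof}

We use the variance identity of stochastic localization \citep{eldan,cheneldan}. If $\nu_r$ is the law of $z\sim\nu$ given $rz+W_r$, then for bounded $f$,
\begin{equation}\label{eq:sl}
\frac{\dd}{\dd r}\E\Var_{\nu_r}(f)=-\E\|\Cov_{\nu_r}(f,z)\|^2\ge-\E\big[\|\Cov(\nu_r)\|\Var_{\nu_r}(f)\big].
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:iso}]
Let $P(s)=\smax^{-1}\exp(\int_s^{\smax}V)$. Thus $P(s)=1/s$ for $s\ge1$ and $P(s)=e^{1-s}$ for $s\le1$.

\emph{The finest scale.} The measure $\nu=\pi_{\smax,t,0}$ is $\smax$-strongly log-concave, so its Poincar\'e constant is at most $1/\smax$. On the event \eqref{eq:lip}, $\nu'=\pi_{\smax,t,j}$ equals $e^{-U}\nu$ with $\|\nabla U\|\le\Lambda^5$. Apply the Poincar\'e inequality of $\nu$ to $(f-a)e^{-U/2}$, with $a$ chosen to make its mean zero. This gives
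\[
\|f-a\|_{L^2(\nu')}\le\smax^{-1/2}\big(\cE_{\nu'}(f)^{1/2}+\Lambda^5\|f-a\|_{L^2(\nu')}\big).
\]
Since $\Lambda^5\smax^{-1/2}\le1/\Lambda$, we obtain
\begin{equation}\label{eq:base}
\E\,\df_{1.01/\smax}(\pi_{\smax,t,j})\le Ce^{-\ell}.
\end{equation}

\emph{One round.} Let $\mathsf H(s_0,\delta)$ be the statement that, for all $t$ and $j$,
\begin{align*}
\E\,\df_{1.1P(s_0)}(\pi_{s_0,t,j})&\le\delta,\\
\PP\big(\|\Cov(\pi_{s,t,j})\|>(1+1/\ell)V(s)\big)&\le\delta\qquad\text{for all }s\in[s_0,\smax).
\end{align*}
By \eqref{eq:base}, $\mathsf H(\smax,Ce^{-\ell})$ holds. Assume $\mathsf H(s_0,\delta)$ with $\delta\ge e^{-\ell}$. Let $s_1=s_0/2$ if $s_0\ge1$, and $s_1=0$ if $s_0=1/2$. Then $(s_0-s_1)\cdot1.1P(s_0)$ equals $0.55$ in the first case and $0.55\sqrt e<0.91$ in the second. So Propositions~\ref{prop:crude} and~\ref{prop:cov} extend the covariance bound to $s\in[s_1,s_0]$, with failure probability $\Lambda^C\delta$.

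Now condition on the observations that define $\pi_{s_1,t,j}$. For $f\in\cL$ let $v(s)$ be the conditional expectation of $\Var_{\pi_{s,t,j}}(f)$, and let $\theta(s)$ be the conditional probability that the covariance bound fails at $s$. By \eqref{eq:sl}, $v'\ge-(1+1/\ell)Vv-R^2\theta$. Gr\"onwall's inequality gives
\[
v(s_1)\le\big(\smax P(s_1)\big)^{1+1/\ell}\Big(v(\smax)+R^2\int_{s_1}^{\smax}\theta(s)\,\dd s\Big).
\]
Moreover, $v(\smax)$ is at most $1.01\,\smax^{-1}\cE_{\pi_{s_1,t,j}}(f)$ plus the conditional expectation of the defect in \eqref{eq:base}. The error terms do not depend on $f$, and $1.01(e\smax)^{1/\ell}\le1.1$. Taking the supremum over $f$ and then the expectation proves $\mathsf H(s_1,\Lambda^C\delta)$.

\emph{Conclusion.} After $O(\log\Lambda)$ rounds we reach $s_0=0$ with $\delta\le\exp(C\log^2\Lambda-\ell)\le e^{-\log^2\Lambda}$. Since $1.1P(0)=1.1e<3$, the theorem follows.
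\end{proof}

\section{Sharpness of the results}\label{sec:sharp}

The randomness of $A$ cannot be dropped. If $G(z)=(z,|z_1|)$ and a single measurement reads the last coordinate, then at low noise the posterior has two symmetric, well-separated modes. Gaussian measurements produce a similar bottleneck once $m\gg d/K^2$.

\begin{proposition}\label{prop:sharp}
Let $K\ge2$ and $G(z)=(z,\sqrt{K^2-1}\,|z_1|)$, which satisfies {\bf (A.1)} with distortion $K$. Take the Gaussian prior with $R=2\sqrt d$, any $\beta\ge1$ and any $m\le d/4$, with $d$ large. Then with probability at least $c$ there is $f\in\cL$ such that
\[
\Var_\pi(f)\ge c,\qquad\cE_\pi(f)\le C\exp(-cK^2m/d),
\]
where $c,C>0$ are absolute constants.
\end{proposition}

For example, if $2\log d\le K\le d^{0.49}$, the weak Poincar\'e constant is superpolynomial at $m\approx d\log^2d/K^2$. This is a lower bound on isoperimetry. We do not claim a lower bound against all algorithms.

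\begin{proof}
We may remove the truncation, since the untruncated posterior gives $\cD$ mass $1-o(1)$ with probability $1-o(1)$. Rescale $A$ to have standard entries. Let $a$ and $a'$ be its first and last columns, and $A''$ the remaining ones. Integrating out $z_2,\dots,z_d$ turns them into Gaussian noise, so the total noise covariance is $H=A''A''^\top+\frac m{2\beta}I$. Its eigenvalues lie in $[d/5,4d]$ with probability $1-o(1)$.

Let $b=H^{-1/2}a$, and write $\sqrt{K^2-1}\,H^{-1/2}a'=\sqrt\lambda\,v$ with $\|v\|=1$. The posterior density of $z_1$ at $r$ is proportional to
\[
q(r)=\exp\Big(-\frac{r^2}2-\frac12\big\|(z_1^*-r)b+\Delta(r)v+g\big\|^2\Big),\qquad\Delta(r)=\sqrt\lambda\,(|z_1^*|-|r|),
\]
where, given $A$ and $z_1^*$, the vector $g$ is standard Gaussian in the span of $b$ and $v$. With probability at least $c$ we have $|z_1^*|\in[1,2]$, $\|g\|\le2$, $\|b\|\le C$ and $\lambda\ge cK^2m/d$.

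On this event $q(r)\ge c$ whenever $|r|\le3$ and $|\Delta(r)|\le1$. For $\epsilon\le\frac12$, the squared norm in the exponent is at least $\epsilon\Delta^2-C\epsilon(1+r^2)$. Taking $\epsilon$ small gives $q(r)\le Ce^{-r^2/4-c\Delta(r)^2}$. So the integrals of $q$ over $\R$, over $\{r\ge\frac12\}$ and over $\{r\le-\frac12\}$ are all of order $(1+\lambda)^{-1/2}$. On $|r|\le\frac12$ we have $\Delta^2\ge\lambda/4$. Hence $f=[z_1]_{-1/2}^{1/2}$ has the required properties.
\end{proof}

\appendix

\section{Properties of the prior and the generator}\label{app:prior}

We use the standard properties of an $s$-strongly log-concave measure $\nu$ on a convex set \citep{bgl}. Its Poincar\'e constant is at most $1/s$. A $1$-Lipschitz function deviates from its mean by $r$, in a given direction, with probability at most $e^{-sr^2/2}$. Finally, $W_2^2(\nu',\nu)\le(2/s)\mathrm{KL}(\nu'\|\nu)$ for every $\nu'$.

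\begin{proof}[Proof of Lemma~\ref{lem:prior}]
The measure is $(\alpha+s)$-strongly log-concave. So it only remains to bound the covariance by $1$ for the uniform prior. Rotate so that $u_s$ is parallel to $e_1$. By symmetry the covariance is diagonal, and $\Var(z_i)\le R^2/(d-1)=1$ for $i\ge2$.

Put $k=(d-1)/2$. The density of $z_1$ at $r$ is proportional to $e^{\|u_s\|r-sr^2/2}\Psi(R^2-r^2)$, where
\[
\Psi(\varrho)=\int_0^\varrho q^{k-1}e^{-sq/2}\,\dd q=\varrho^k\int_0^1q^{k-1}e^{-s\varrho q/2}\,\dd q .
\]
The first form shows that $\log\Psi$ is concave. The second shows that $(\log\Psi)'\ge k/\varrho-s/2$. Hence the log-density of $z_1$ has second derivative at most $-s-2(k/R^2-s/2)=-1$, and $\Var(z_1)\le1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spread}]
We start with a general observation. Suppose an observation has likelihood at most $1$ and lies with high probability in a fixed set of volume $v$. It falls in the part of this set where its marginal density is below $e^{-\ell}/v$ with probability at most $e^{-\ell}$. Elsewhere in the set, the posterior has density at most $e^\ell v$ with respect to the prior.

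The measurements $Y_t/\sqrt t$ have norm at most $\Lambda^3$ with probability $1-Ce^{-\ell}$. So with probability $1-Ce^{-\ell}$,
\begin{equation}\label{eq:dens}
\dd\pi_{s,t,j}/\dd\pi_{s,t,0}\le e^\ell\Lambda^{4m}\le e^{\deff/8}.
\end{equation}

\emph{Case} {\bf (A.1)}. The density of $\mu$ is at most $1$. The observation $u_s/\sqrt s$ lies, with probability $1-2e^{-d/2}$, in the ball of radius $2\sqrt d(1+\sqrt s)$, whose volume is at most $(C(1+s))^{d/2}$. Together with \eqref{eq:dens}, this bounds the Lebesgue density of $\pi_{s,t,j}$ by $(C(1+s))^{d/2}$. Its entropy is therefore at least $-\frac d2\log(C(1+s))$. Gaussians maximize entropy for a given total variance, so $\tr\Cov(\pi_{s,t,j})\ge cdV(s)$. Applying the lower isometry bound to two independent copies gives $\tr\Cov_{\pi_{s,t,j}}(G)\ge c\,\deff V(s)$.

\emph{Case} {\bf (A.2)}. The functional $\phi(\nu)=(\tr\Cov_\nu(G))^{1/2}$ is $1$-Lipschitz for $W_2$. Write $\mu_u$ for $\pi_{s,t,0}$ when $u_s=u$. This measure is $(1+s)$-strongly log-concave. Applying \eqref{eq:sl} to each coordinate of $G$ gives $\E\,\phi(\mu_{u_s})^2\ge\deff/(1+s)$.

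Next, $\mathrm{KL}(\mu_{u'}\|\mu_u)\le\|u-u'\|^2/(2(1+s))$, so $u\mapsto\phi(\mu_u)$ is $(1+s)^{-1}$-Lipschitz. Write $u_s=sz^*+\sqrt s\,g$. Then $\phi(\mu_{u_s})$ is a $1$-Lipschitz function of the $1$-strongly log-concave pair $(z^*,g)$. Hence it is at least $\sqrt{\deff/(1+s)}-2\sqrt\ell$ with probability $1-e^{-\ell}$.

By \eqref{eq:dens}, $W_2^2(\pi_{s,t,j},\mu_{u_s})\le\deff/(4(1+s))$. Thus $\phi=\phi(\pi_{s,t,j})$ satisfies
\[
\frac{\deff}{4(1+s)}\le(\phi+2\sqrt\ell)^2\le5\ell(\phi^2+1).
\]
Since $1/t\ge1$ in this case, the claim follows.
\end{proof}

\section{The effect of one measurement}\label{app:one}

We use two facts about a standard Gaussian vector $a$. The first is hypercontractivity: a polynomial $X(a)$ of degree $k$ with values in a Euclidean space satisfies $\|X\|_{L^q}\le q^{k/2}\|X\|_{L^2}$ for $q\ge2$. The second concerns a polynomial $\Gamma(a)$ with values in the symmetric $d\times d$ matrices. For $q\ge\max\{2,\log d\}$,
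\begin{equation}\label{eq:mp}
\big\|\,\|\Gamma-\E\Gamma\|\,\big\|_{L^q}\le C\sqrt q\,\Big\|\sup_{\|v\|=1}\|\nabla_a(\Gamma v)\|_F\Big\|_{L^q}.
\end{equation}
To see this, the Maurey--Pisier inequality \citep{pisier} bounds the left side by the $L^q$ norm of $\frac\pi2\|\sum_ia_i'\partial_i\Gamma(a)\|$, where $a'$ is an independent copy of $a$. Then apply the tail bound $\PP(\|\sum_i a_i'B_i\|\ge r)\le2d\exp(-r^2/(2\|\sum_iB_i^2\|))$ \citep[Theorem 4.1]{tropp}.

\begin{proof}[Proof of Lemma~\ref{lem:one}]
In this proof $\wO$ hides factors $\ell^C$, and $C_1$ is chosen after all other constants. The hypotheses then give $\ell\ge C_1\log B\ge\log d$. Subtracting means shifts $y$ by a known amount, so assume $\nu(z)=0$ and $\nu(x)=0$. Then $\|z\|,\|x\|\le B$. Write $\tilde x=x/\tau$ and $M=zz^\top-\Cov(\nu)$.

\medskip\noindent\emph{Step 1: consequences of the weak Poincar\'e inequality.}
By \eqref{eq:wpi}, every $1$-Lipschitz function has variance at most $2$. In particular $\Cov_\nu(z)$ and $\Cov_\nu(x)$ have norm at most $2$, which gives the stated bounds on $\Sigma=\nu(z\tilde x^\top)$. Applying \eqref{eq:wpi} again, $\Var_\nu(\langle v,z\rangle^2)\le9$ for unit $v$, and $\Var_\nu(z^\top Qx)\le9$ for $\|Q\|_F=1$. By duality, every $g\in L^2(\nu)$ satisfies
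\begin{align}
\|\nu(gz)\|+\|\nu(gM)\|&\le C\|g\|_{L^2(\nu)},\label{eq:b1}\\
\|\nu(g\tilde x)\|+\big\|\nu(gz\tilde x^\top)-\nu(g)\Sigma\big\|_F&\le C\|g\|_{L^2(\nu)}/\tau .\label{eq:b2}
\end{align}

For concentration we follow \citet{gromov}. Let $f$ be $1$-Lipschitz with median $0$, and let $p(r)=\nu(f>r)$. Testing with $[f]_r^{r+4}$ for $r\ge0$ gives $p(r+4)\le p(r)/8+2\delta$. Iterating $\ell$ times, on both sides of the median, yields
\begin{equation}\label{eq:conc}
\nu\big(|f-\nu(f)|>6\ell\big)\le8\delta .
\end{equation}
Let $\tau_x=(\|x\|^2+\sigma^2)^{1/2}$, so that $\nu(\tau_x^2)=\tau^2$. By \eqref{eq:conc}, the set
\[
\cS=\big\{|\tau_x-\tau|\le7\ell,\ \|z\|\le\sqrt{2d}+6\ell\big\}
\]
satisfies $\nu(\cS^c)\le16\delta$. Regard $\Phi=(1,z,M)$ as a Euclidean vector. Since $d\le\tau_0^{4/\gamma}$, we have $\|\Phi\|^2\le\tau_0^{C_2}$ on $\cS$, for an integer $C_2$ depending only on $\gamma$. Put $k_0=2C_2+4$.

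\medskip\noindent\emph{Step 2: expansion of the likelihood.}
Let $\varphi_r$ be the $\cN(0,r^2)$ density. Let $\QQ$ be the law under which $a$ and $\omega=y/\tau$ are independent and standard Gaussian, and put
\[
L=\varphi_\sigma(y-\langle a,x\rangle)/\varphi_\tau(y).
\]
The true law of $(a,y)$ has density $\nu(L)$ with respect to $\QQ$, and $\nu'=L\nu/\nu(L)$. The event $\Omega=\{|\omega|\le2\sqrt\ell\}$ has true probability at least $1-C\delta$. We write $\|\cdot\|_q$ for the $L^q$ norm under $\QQ$ restricted to $\Omega$. Define
\[
X=|\nu(L)-1|+\|\nu(zL)-\omega w\|+\big\|\nu(ML)-(\omega^2-1)ww^\top\big\| .
\]
In Steps 2 to 4 we show that $X\le X_1+X_2+X_3$ on $\Omega$, where
\begin{equation}\label{eq:three}
\|X_1\|_\ell=\wO(1/\tau_0),\qquad\|X_2\|_2^2\le B^C\delta,\qquad\|X_3\|_1\le B^C\delta .
\end{equation}
The part of $L$ outside $\cS$ gives $X_3=3\|\nu(\one_{\cS^c}\Phi L)\|$. This obeys \eqref{eq:three} because $\E_\QQ L=1$.

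Let $h_k$ be the orthonormal Hermite polynomials. They satisfy $|h_k(r)|\le(1+|r|)^k$. For $u\in\R^n$ let $H_k(a;u)=\|u\|^kh_k(\langle a,u\rangle/\|u\|)$. These polynomials are orthogonal for different $k$, and
\[
\E H_k(a;u)H_k(a;u')=\langle u,u'\rangle^k,\qquad\nabla_aH_k(a;u)=\sqrt k\,H_{k-1}(a;u)\,u .
\]
With $u=x/\tau_x$, Mehler's formula gives
\[
L=\sum_{k\ge0}c_kH_k(a;u),\qquad c_k=\frac{\varphi_{\tau_x}(y)}{\varphi_\tau(y)}\,h_k(y/\tau_x).
\]
On $\cS\times\Omega$, both $\tau/\tau_x$ and the ratio of densities in $c_k$ equal $1+O(\ell^2/\tau_0)$. Hence $|c_k|\le2(16\ell)^{k/2}$ and $\|c_k\|_2^2\le2$ there.

\medskip\noindent\emph{Step 3: degrees above $k_0$.}
Let $T_k=\nu(\one_\cS\Phi\,c_kH_k(a;u))$. With primes denoting an independent copy under $\nu$,
\[
\E_a\|T_k\|^2=(\nu\otimes\nu)\big(\one_\cS\one'_\cS\langle\Phi,\Phi'\rangle c_kc_k'\langle u,u'\rangle^k\big).
\]
Put $\varrho=12\ell/\tau_0$. By \eqref{eq:conc} applied to $\langle x,u'\rangle$, we have $|\langle u,u'\rangle|\le\varrho$ on $\cS\times\cS$ outside a set of measure $8\delta$. Also $\|u\|^2\le1-B^{-4}/2$ everywhere. Therefore
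\[
m_k:=(\nu\otimes\nu)\big(\one_\cS\one_\cS'|\langle u,u'\rangle|^k\big)\le\varrho^k+8\delta(1-B^{-4}/2)^k .
\]
If $\varrho^k\ge\delta$, then $m_k\le9\varrho^k$, and hypercontractivity in $a$ gives
\[
\|T_k\|_\ell\le6\,\tau_0^{C_2/2}(16\ell^2\varrho)^{k/2}\le6\,\tau_0^{C_2/2-k/4}.
\]
The sum of these bounds over $k>k_0$ is $O(1/\tau_0)$, and we place these terms in $X_1$. For the remaining $k>k_0$, which have $\varrho^k<\delta$, orthogonality and $\|c_k\|_2^2\le2$ give
\[
\Big\|\sum T_k\Big\|_2^2\le2\tau_0^{C_2}\sum m_k\le B^C\delta .
\]
These terms form $X_2$.

\medskip\noindent\emph{Step 4: degrees up to $k_0$.}
From now on write $H_k=H_k(a;\tilde x)$. We have $\|\tilde x\|\le2$ on $\cS$, and $\cS^c$ has mass at most $16B^{-C_1}$. By Minkowski's inequality and hypercontractivity, $\|H_k\|_{L^4(\nu)}$ therefore has $L^\ell$ norm $\wO(1)$ for $k\le k_0$.

On $\cS\times\Omega$ we have $c_kH_k(a;u)=(h_k(\omega)+\wO(1/\tau_0))H_k$. So the function
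\[
g=\sum_{k\le k_0}\big(\one_\cS\,c_kH_k(a;u)-h_k(\omega)H_k\big)
\]
satisfies $\big\|\,\|g\|_{L^2(\nu)}\big\|_\ell=\wO(1/\tau_0)$. By \eqref{eq:b1} its contribution can be placed in $X_1$.

It remains to study $\phi_k=\nu(H_k)$, $\psi_k=\nu(zH_k)$ and $\Gamma_k=\nu(MH_k)$. We have $\phi_0=1$, $\psi_0=0$, $\Gamma_0=0$ and $\psi_1=w$. For $k\ge1$ all three have mean zero in $a$. By \eqref{eq:b2},
\[
\|\nabla\phi_k\|\le C\|H_{k-1}\|_{L^2(\nu)}/\tau,\qquad\|\nabla\psi_k\|_F\le C\big(|\phi_{k-1}|+\|H_{k-1}\|_{L^2(\nu)}/\tau\big).
\]
The Gaussian Poincar\'e inequality and hypercontractivity give $\|\phi_k\|_\ell=\wO(1/\tau_0)$ for $k\ge1$, and then $\|\psi_k\|_\ell=\wO(1/\tau_0)$ for $k\ge2$.

For a unit vector $v$,
\[
\nabla(\Gamma_kv)=\sqrt k\,\nu\big(H_{k-1}\langle v,z\rangle z\tilde x^\top\big)-\sqrt k\,\Cov(\nu)v\,\nu(H_{k-1}\tilde x)^\top .
\]
Apply \eqref{eq:b2} to $H_{k-1}\langle v,z\rangle$ and to $H_{k-1}$, and use $\nu(\langle v,z\rangle^4)\le C$. This gives
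\[
\big\|\nabla(\Gamma_kv)-\sqrt k\,\langle v,\psi_{k-1}\rangle\Sigma\big\|_F\le C\|H_{k-1}\|_{L^4(\nu)}/\tau .
\]
For $k\ne2$, inequality \eqref{eq:mp} now shows that $\|\Gamma_k\|$ has $L^\ell$ norm $\wO(1/\tau_0)$. For $k=2$, note that
\[
\nabla(ww^\top v)=\langle v,w\rangle\Sigma+w(\Sigma^\top v)^\top,
\]
where the last term has Frobenius norm at most $2\|w\|/\tau$. Also $\|\E ww^\top\|\le4/\tau^2$. So \eqref{eq:mp} gives the same bound for $\Gamma_2-\sqrt2\,ww^\top$.

Since $h_1(\omega)=\omega$, $\sqrt2\,h_2(\omega)=\omega^2-1$, and $|h_k(\omega)|=\wO(1)$ on $\Omega$ for $k\le k_0$, this proves \eqref{eq:three}.

\medskip\noindent\emph{Step 5: return to the true law.}
Choose $\epsilon=\wO(1/\tau_0)$ with $\max\{3e\|X_1\|_\ell,1/\tau_0\}\le\epsilon\le1/2$. On $\Omega\cap\{X>\epsilon\}$ we have $\max_iX_i>\epsilon/3$ and $\nu(L)\le1+X\le6\max_iX_i/\epsilon$. Hence
\[
\PP(\Omega\cap\{X>\epsilon\})\le\frac6\epsilon\sum_{i=1}^3\big\|X_i\one(X_i>\epsilon/3)\big\|_1\le2e^{-\ell}+\frac{18\|X_2\|_2^2}{\epsilon^2}+\frac{6\|X_3\|_1}\epsilon\le B^C\delta .
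\]
Moreover $\|w\|\le C\sqrt\ell$ with probability $1-e^{-\ell}$. Outside these exceptional events,
\[
\nu'(z)=\omega w+\wO(1/\tau_0),\qquad\nu'(M)=(\omega^2-1)ww^\top+\wO(1/\tau_0).
\]
The lemma follows from $\Cov(\nu')-\Cov(\nu)=\nu'(M)-\nu'(z)\nu'(z)^\top$.
\end{proof}

\section{Conductance analysis}\label{app:cond}

\begin{lemma}\label{lem:cond}
Let $\nu\propto e^{-U}\one_\cD$, where $U$ is $L$-Lipschitz with $L=\Lambda^5$. Let $\mathcal T$ be the lazy Metropolis-adjusted Langevin kernel for $\nu$ with step size $\eta=\Lambda^{-12}$. For every measurable $f:\cD\to[0,1]$ and every Borel set $\cS$,
\begin{align*}
\Var_\nu(f)&\le C\eta^{-1}\langle f,(I-\mathcal T)f\rangle_\nu+2\,\df_3(\nu),\\
\nu(\cS)(1-\nu(\cS))&\le C\sqrt{d/\eta}\;\nu^+(\cS)+2\,\df_3(\nu).
\end{align*}
\end{lemma}
\begin{proof}
Let $r^2=2\eta/(1+1/d)$, and let $k(z,\cdot)$ be $\cN(z,r^2I)$ conditioned on $\cD$. Since $r\le R/(100d)$, the conditioning event has probability at least $1/4$ for every $z\in\cD$. Put
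\[
\mathcal K(f)=\iint(f(z)-f(z'))^2\,\nu(\dd z)\,k(z,\dd z').
\]
The covariance of $k(z,\cdot)$ is at most $r^2I$, so $\|\nabla(kf)(z)\|^2\le r^{-2}\Var_{k(z,\cdot)}(f)$. Hence $\cE_\nu(kf)\le r^{-2}\mathcal K(f)$, and
\begin{equation}\label{eq:K}
\Var_\nu(f)\le2\|f-kf\|_{L^2(\nu)}^2+2\Var_\nu(kf)\le(2+6r^{-2})\mathcal K(f)+2\,\df_3(\nu).
\end{equation}

Let $q$ be the Langevin proposal density, and let $v=z'-z$ with $z,z'\in\cD$. Then
\[
\min\{\nu(z)q(z,z'),\nu(z')q(z',z)\}\ge\frac{\nu(z)}{(4\pi\eta)^{d/2}}\exp\Big(-\frac{\|v\|^2}{4\eta}-\frac32L\|v\|-\frac{\eta L^2}4\Big).
\]
We have $\frac32L\|v\|\le\|v\|^2/(4\eta d)+\frac94\eta dL^2$ and $\eta dL^2\le1$. So the right side is at least $c\,\nu(z)k(z,z')$. Thus $\langle f,(I-\mathcal T)f\rangle_\nu\ge c\,\mathcal K(f)$, which proves the first claim.

For $f\in\cL$, bound $(f(z)-f(z'))^2$ by $\|v\|\int_0^1\|\nabla f(z+\theta v)\|\,\dd\theta$, and use $\nu(z)\le e^{L\|v\|}\nu(z+\theta v)$. With $v\sim\cN(0,r^2I)$ this gives
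\[
\mathcal K(f)\le4\,\E\big[\|v\|e^{L\|v\|}\big]\,\nu(\|\nabla f\|)\le Cr\sqrt d\;\nu(\|\nabla f\|).
\]
Insert $f=(1-\mathrm{dist}(\cdot,\cS)/h)_+$ in \eqref{eq:K} and let $h\downarrow0$ to obtain the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
The Cheeger inequality follows from \eqref{eq:lip} and the second claim of Lemma~\ref{lem:cond}.

For the algorithm, let $t_i=it_*/N$. Up to our normalization, $(y_i)_i$ has the same joint law with $(A,z^*)$ as $(Y_{t_i}/t_i)_i$. So the target of stage $i$ is $\pi_i=\pi_{0,t_i,m}$, and $\pi_0=\mu$. Let $\mathcal T_i$ be the kernel of stage $i$, and condition on $A$ and all the $y_i$.

Suppose that \eqref{eq:lip} and \eqref{eq:ratio} hold at stage $i$. Then $f=\frac12\,\dd\pi_{i-1}/\dd\pi_i$ takes values in $[0,1]$, and so does $f_T=\mathcal T_i^Tf$. The kernel is reversible with spectrum in $[0,1]$, so $\langle f_T,(I-\mathcal T_i)f_T\rangle_{\pi_i}\le1/T$. By Lemma~\ref{lem:cond},
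\[
\|\pi_{i-1}\mathcal T_i^T-\pi_i\|_{TV}^2\le\Var_{\pi_i}(f_T)\le\frac C{\eta T}+2\,\df_3(\pi_i).
\]
Markov kernels contract total variation, so the errors of the stages add. Theorem~\ref{thm:iso} applies at each $\beta_i\le\beta$. The expected total error is therefore at most
\[
N\Big(\frac C{\eta T}+2e^{-\log^2\Lambda}\Big)^{1/2}+CNe^{-\ell}\le\frac1\Lambda .
\]
Averaging over $y_1,\dots,y_{N-1}$ can only decrease the distance to $\pi$.
\end{proof}

\section{Noiseless measurements}\label{app:noiseless}

\begin{proof}[Proof of Corollary~\ref{cor}]
Each quantity in question is the expectation of a $[0,1]$-valued function of $(A,y)$. So it suffices to bound the total variation distance between the laws of $(A,y)$ with and without noise.

In our normalization the noise variance is $\sigma^2=1/t_*$. We may assume $\sigma\le1$, since otherwise the added error exceeds one. By lower semicontinuity of total variation, it is enough to compare the noise levels $\sigma$ and $\sigma'$, uniformly in $\sigma'\in(0,\sigma)$. We change the level of one measurement at a time.

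Let $\nu$ be the law of $z^*$ given the other $m-1$ measurements and their rows. Let $z,z'$ be independent draws from $\nu$, and put $x=G(z)$ and $x'=G(z')$. For the remaining row $a$, let $\psi$ be the difference between the conditional densities of its measurement at the two noise levels. By Plancherel's theorem,
\[
\E_a\|\psi\|_{L^2}^2\le\int\sigma^4\theta^4\,(\nu\otimes\nu)\big(e^{-\theta^2\|x-x'\|^2/2}\big)\,\dd\theta= C\sigma^4\,(\nu\otimes\nu)\big(\|x-x'\|^{-5}\big).
\]
Pairs with $\|z-z'\|>1$ contribute at most $K^5$ to the last factor.

To handle close pairs, note that each measurement lies in $[-b,b]$, with $b=3R\sqrt\ell$, except with probability $e^{-\ell}$. So with probability $1-me^{-\ell}$, the marginal density of the other measurements, given their rows, is at least $e^{-\ell}(2b)^{-m}$ at the observed value. Call this event $\mathcal G$. For a Gaussian row $a'$ and any noise level $r>0$,
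\[
\E_{a'}\int\varphi_r(y-\langle a',x\rangle)\,\varphi_r(y-\langle a',x'\rangle)\,\dd y\le\|x-x'\|^{-1}.
\]
By Bayes' rule, near-isometry, and the bound $1$ on the density of $\mu$,
\[
\E\Big[\one_{\mathcal G}\,(\nu\otimes\nu)\big(\|x-x'\|^{-5}\one(\|z-z'\|\le1)\big)\Big]\le e^\ell(2b)^mK^{m+4}\int_{\|v\|\le1}\|v\|^{-m-4}\,\dd v\le1 .
\]
The last step holds because the integral is at most $(C/d)^{d/2}$, while $\ell+m\log\Lambda\le d$.

Cauchy--Schwarz on $[-b,b]$ now gives $\E\|\psi\|_{L^1}\le C\sqrt b\,\sigma^2K^{5/2}+Cme^{-\ell}$. Sum over the $m$ measurements and substitute $\sigma^2=m/(2\beta\kappa^2)$. By \eqref{eq:m}, the total is at most
\[
\frac{Cm^2K^{5/2}\ell^{1/4}\sqrt R}{\beta\kappa^2}+Cm^2e^{-\ell}\le\frac{d^2\sqrt R}{\beta\kappa^2}+e^{-\log^2\Lambda}.\qedhere
\]
\end{proof}

\end{document}
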